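\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Outcome-Guided Recruitment for Couple Trials:\\ Near-Minimax Rates for Additive Effects Without Partner Linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how a couple trial should recruit from a frame that lists persons but does not link spouses. The investigator chooses one partner's profile, the spouse is random, and the couple enrolls with an unknown probability that may be zero. We assume independent invitations, known margins, outcomes with exponential tails, and an effect that is a sum of two bounded but otherwise unrestricted profile terms. A bound on an effective resistance replaces positivity. With $n$ invitations and $K$ looks at the outcomes, the minimax error for the target average effect, uniformly over the number of profiles, is $(nK)^{-1/4}$ up to logarithmic factors. This holds for $K\le\sqrt n$, and it holds for all $K\le n$ if treatment shifts the outcome distribution within each couple type. A recruitment plan fixed in advance is not uniformly consistent. Recruitment that follows the spouses' profiles has exponent $1/4$. In the shift model, recruitment that also follows the outcomes has the parametric exponent $1/2$, but only with a nearly linear number of looks. In that model, a fully sequential design also estimates the sharp bounds for an unlinked target at nearly the root-$n$ rate, given finitely many specified interactions whose information is bounded below.
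\end{abstract}

\section{Introduction}

A couple trial usually reaches a couple through one of its members. A registry gives the age, diagnoses, and history of an index patient. The traits of the spouse become known only after the couple enrolls, and enrollment can depend on both partners. The trial may therefore contain the wrong mix of couples, and some kinds of couples may never appear.

Hait (2026) determined what such a trial identifies. Join a wife profile to a husband profile when the trial can enroll that pair. An additive effect can be transported if every component of this graph is balanced in the target. Interactions are learned from cycles, and an unlinked target leaves a range of effects described by optimal transport. These statements concern the graph of couples that \emph{could} enroll. The graph of couples that do enroll is much sparser. In Hait's example it was unbalanced with 1,000 couples and only 18 profiles per partner, so a regression model had to supply the missing comparisons. That paper closes by asking how to recruit the missing comparisons at the least cost.

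Missing linkage makes this question hard. An investigator cannot order a couple of a given type from a frame that does not say who is married to whom. With detailed profiles, the same couple type may never be seen twice. Then neither the profile effects nor the enrollment probabilities can be estimated.

We show that the target effect can still be estimated. The spouse in one couple supplies the profile of the next index patient, and the observed outcome decides whether this substitution is made. The accuracy of the trial then depends on how often its outcomes are examined. In the worst case, the number of looks matters as much as the number of invitations.

\section{Literature Review}

Unknown selection probabilities are a known obstacle when covariates are rich. Robins and Ritov (1997) showed that they rule out uniformly consistent estimation without further structure. For a confounder with $d$ categories and strict overlap, Zeng et al.\ (2024) proved a lower bound of order $n^{-1/2}+d/(n\log n)$ on the error when $d\lesssim n\log n$. Tan and Syrgkanis (2026) reported a matching estimator. These results concern independent observations from a fixed law.

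Additive models on bipartite graphs have an exact variance theory. Jochmans and Weidner (2019) related precision to connectivity. Chen, Xi, and Yu (2024) showed that effective resistance in the observed graph governs the minimax error for an entry. The pseudoinverse estimator of Swaminathan et al.\ (2017) uses additivity when the sampling law is known. We need neither a connected observed graph nor a known sampling law. Random walks can also solve Laplacian systems locally, at a cost that depends on the spectral gap (Andoni, Krauthgamer, and Pogrow, 2019). Our bounds involve no spectral gap.

In experiments that estimate an average effect, adaptation usually improves the variance constant (Hahn, Hirano, and Karlan, 2011; Li and Simchi-Levi, 2026). Tao (2026) compared fixed, outcome-blind, and outcome-dependent allocation among contact channels, and gave conditions under which outcome feedback has no minimax value. In two-armed bandits, about $\log\log n$ batches suffice for the minimax regret rate (Perchet et al., 2016). We know of no earlier result in which the rate for an average effect improves polynomially over the whole range of the number of looks.

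Our design borrows several ideas. Recruitment along a Markov chain comes from respondent-driven sampling (Heckathorn, 1997; Goel and Salganik, 2009), and switching on the last outcome recalls the play-the-winner rule (Zelen, 1969). Ceperley and Dewing (1999) obtained detailed balance from noisy energy differences. Measuring a covariance through the response to a small force is standard in statistical physics; Stoltz (2022) reviews its errors. We also use the variance bound for reversible chains behind Kipnis and Varadhan (1986) and the multilevel allocation of Giles (2008).

\section{Objectives}

This paper has three objectives. The first is to find the best accuracy that index-patient recruitment can guarantee for an additive effect, whatever the number of profiles. A fixed plan guarantees none (Proposition~\ref{prop:fixed}). With bounded resistance and $K$ looks, the answer is $(nK)^{-1/4}$ up to logarithms, where $K>\sqrt n$ uses a shift assumption (Theorem~\ref{thm:main}). The second objective is to estimate the sharp bounds when the shift model includes specified, well-identified interactions (Theorem~\ref{thm:bounds}). The third is to give an explicit design that fits no model for enrollment or for the profile terms (Proposition~\ref{prop:chain}).

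\section{Notation and Assumptions}\label{sec:setup}

Wife profiles $a$ and husband profiles $b$ range over finite sets of any size. The target couple table is $\pi_T$, and only its margins $p_w$ and $p_h$ are known. The sampling frame has couple table $\pi_F$. Its margins $\pi_F(a)$ and $\pi_F(b)$ are positive and known, but its pairing is unknown. Each enrolled couple has a treatment $A\in\{0,1\}$ and a scalar outcome $Y$, such as the average of the partners' outcomes. An \emph{invitation} names one profile of either sex, which we call the index.

\begin{itemize}
\item[(A1)] Given the index, and independently of the past, the spouse's profile is drawn from the conditional law of $\pi_F$. The couple enrolls with an unknown probability $s(a,b)\in[0,1]$. If it enrolls, the spouse's profile is recorded, $A$ is set by a fair coin, and $Y$ is drawn from a law that depends on $(a,b,A)$. Otherwise only the refusal is recorded.
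\item[(A2)] The mean effect in couple type $(a,b)$ is $\tau(a,b)=\alpha_a+\beta_b$, both in the trial and in the target. Also $|\alpha_a|,|\beta_b|\le1$ and $E(e^{|Y|}\mid a,b,A)\le20$.
\item[(A3)] Within each enrolled couple type, the law of $Y$ under treatment is its law under control shifted by $\tau(a,b)$.
\end{itemize}
The numbers in (A2) fix the outcome scale. Assumption (A3) holds for normal outcomes with equal variances in the two arms, as in Hait (2026). It lets the control mean and the error distribution vary freely across couple types. The estimand is
\begin{equation}\label{eq:psi}
\Psi=\sum_ap_w(a)\alpha_a+\sum_bp_h(b)\beta_b .
\end{equation}

Put $c=\pi_Fs$. We measure overlap by the \emph{resistance}
\begin{equation}
R=\min_\gamma\sum_{c(a,b)>0}\frac{\gamma(a,b)^2}{c(a,b)},
\end{equation}
where $\gamma$ ranges over signed tables that have margins $p_w,p_h$ and vanish where $c=0$. Such a table exists, and so $R<\infty$, exactly when the balance condition of Hait (2026, Theorem 1) holds. Always $R\ge1$. If $\pi_F=\pi_T$ and $s\ge1/3$, then $\gamma=\pi_T$ shows that $R\le3$. An analyst who knew $c$ could weight by $\gamma/c$ and obtain an error of order $\sqrt{R/n}$.

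An \emph{$(n,K)$ design} issues at most $n$ invitations in sequence and may randomize. It sees refusals, spouses' profiles, and treatments at once. It sees outcomes only at $K$ or fewer \emph{looks}, whose times it may choose as it goes. A look reveals all outcomes so far, and the final analysis counts as a look. Thus $K=1$ means that recruitment is blind to the outcomes, and $K=n$ is fully sequential. A \emph{fixed plan} chooses all indices, possibly at random, before the trial starts.

We call an instance \emph{regular} if $\pi_F=\pi_T$, both margins are uniform, $s\ge1/3$, and $Y\sim N(A\tau,1)$ with $\tau$ as in (A2). Regular instances satisfy (A1)--(A3) with $R\le3$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants unless a subscript says otherwise.

\section{What Recruitment Can Achieve}

We begin with fixed plans. We then give the rate for adaptive designs and extend the fully sequential result to interactions. All proofs are in the appendix.

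\subsection{Fixed plans}

\begin{proposition}[Fixed plans fail]\label{prop:fixed}
For every $n$ there is a number of profiles for which every fixed plan and estimator have $E|\hat\Psi-\Psi|\ge1/9$ on some regular instance.
\end{proposition}

This covers random sampling, stratified sampling, and repeated invitations to selected profiles. It is a form of the obstacle found by Robins and Ritov, and it persists under both additivity and positivity.

\subsection{Limited overlap: the value of a look}

\begin{theorem}[Invitations and looks]\label{thm:main}
Let $n\ge3$ and $1\le K\le n$.
\begin{enumerate}
\item[(i)] There are an $(n,K)$ design and an estimator, depending only on $n$, $K$, and the known margins, such that under \textup{(A1)--(A3)}
\begin{equation}\label{eq:upper}
E|\hat\Psi-\Psi|\le \frac{C\sqrt R\,\log^4n}{(nK)^{1/4}} .
\end{equation}
\item[(ii)] If $K\le\sqrt n$, the same statement holds under \textup{(A1)--(A2)} alone.
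\item[(iii)] There is a number of profiles for which every $(n,K)$ design and estimator have
\begin{equation}\label{eq:lower}
E|\hat\Psi-\Psi|\ge\frac{1}{C\,(nK\log n)^{1/4}}
\end{equation}
on some regular instance.
\end{enumerate}
\end{theorem}

The upper bound does not depend on the number of profiles or on how closely spouses resemble each other. The support graph may be disconnected, and the design does not need to know $R$. For any fixed $R_0\ge3$, the theorem gives the minimax error over instances with $R\le R_0$, up to logarithms.

The lower bound shows that outcomes are needed to guide recruitment, even though the estimand is linear and the noise is standard normal. Ignoring logarithms, accuracy $\epsilon$ costs $\epsilon^{-4}$ invitations if recruitment is blind and $\epsilon^{-2}$ if it is fully sequential. A few interim analyses do not close this gap.

\subsection{Missing linkage: estimating the sharp bounds}

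Now replace the effect in (A2) by
\begin{equation}\label{eq:inter}
\tau(a,b)=\alpha_a+\beta_b+\eta^\top h(a,b),
\end{equation}
where $h$ is known, $\eta$ is unknown, and both take values in the unit ball of $\mathbb R^k$. Let $\Gamma$ be the set of probability tables with margins $p_w,p_h$. With $\Psi$ as in \eqref{eq:psi}, the sharp bounds of Hait (2026, Proposition 3) are
\begin{equation}\label{eq:sharp}
\Psi_-=\Psi+\min_{\gamma\in\Gamma}\sum_{a,b}\gamma(a,b)\,\eta^\top h(a,b),\qquad
\Psi_+=\Psi+\max_{\gamma\in\Gamma}\sum_{a,b}\gamma(a,b)\,\eta^\top h(a,b).
\end{equation}
We assume a quantitative form of the cycle condition. For a known $\lambda\in(0,1]$, every unit vector $x$, and all real profile terms $\alpha',\beta'$,
\begin{equation}\label{eq:info}
\sum_{a,b}c(a,b)\{x^\top h(a,b)-\alpha'_a-\beta'_b\}^2\ge\lambda .
\end{equation}

\begin{theorem}[Sharp bounds at nearly the root-$n$ rate]\label{thm:bounds}
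Assume \textup{(A1)--(A3)} with the effect \eqref{eq:inter}, and assume \eqref{eq:info}. For $n\ge n_0(k,\lambda)$ there are a fully sequential design with at most $n$ invitations and estimators such that
\[
E|\hat\Psi_--\Psi_-|+E|\hat\Psi_+-\Psi_+|\le\frac{C\sqrt R\,\log^3n}{\sqrt n}.
\]
\end{theorem}

Condition \eqref{eq:info} asks for cycles among the couples that could enroll. The couples that actually enroll need not form any cycle.

\section{Estimation: Outcome-Guided Chains}\label{sec:est}

\subsection{Passing rules}

A \emph{chain} holds a current profile and uses it as the index of its next invitation. If the couple enrolls, the chain may \emph{pass}, which means that the spouse's profile becomes current. Otherwise the current profile stays. Let $B=4\log n$, and let $\tilde Y$ be $Y$ clipped to $[-B,B]$. For a small real $\kappa$, we use one of two sets of passing probabilities:
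\[
\begin{array}{lcc}
 & \text{wife is the index} & \text{husband is the index}\\[3pt]
\text{shift rule} & \tfrac12(1-A)\,e^{\kappa\tilde Y} & \tfrac12A\,e^{\kappa\tilde Y}\\[3pt]
\text{mean rule} & \tfrac14\{1-\kappa(2A-1)\tilde Y\} & \tfrac14\{1+\kappa(2A-1)\tilde Y\}
\end{array}
\]
At $\kappa=0$, neither rule uses the outcome. On the union of the two profile sets, define
\[
\begin{array}{lll}
m(a)=\pi_F(a)/2,\quad & f(a)=p_w(a)/m(a),\quad & \theta(a)=\alpha_a,\\[2pt]
m(b)=\pi_F(b)/2, & f(b)=-p_h(b)/m(b), & \theta(b)=-\beta_b .
\end{array}
\]
The functions $m$ and $f$ are known, and $\Psi=\sum_vm(v)f(v)\theta(v)$.

The shift rule has a simple motivation. Apart from clipping, (A3) makes a pass from $b$ to $a$ more likely than a pass from $a$ to $b$ by the factor $e^{\kappa\tau(a,b)}$, given that the couple enrolled. The unknown pairing and enrollment probability enter both directions equally. So the chain is reversible with respect to $me^{\kappa\theta}$, and the mean of $f$ under this law has slope $\Psi$ at $\kappa=0$.

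For a general rule, let $g^w_\kappa(a,b)/4$ and $g^h_\kappa(a,b)/4$ be the probabilities of a pass from the wife and from the husband, given an enrolled couple of type $(a,b)$. Put
\[
r_\kappa=e^{-\kappa(\alpha_a+\beta_b)}\,g^h_\kappa/g^w_\kappa,\qquad \dot r=\partial_\kappa r_\kappa|_{\kappa=0}.
\]
For $\kappa_0\le1/10$, we call the rule \emph{$(\kappa_0,\zeta,\varepsilon)$-admissible} if the following hold for every enrolled type. The functions $g^w_\kappa$ and $g^h_\kappa$ are entire in $\kappa$ and equal 1 at zero. On the complex disc $|\kappa|\le\kappa_0$, we have $|g^w_\kappa-1|\le1/10$ and $|r_\kappa-1|\le\zeta$. Finally, $|\dot r|\le\varepsilon$.

\begin{lemma}[The two rules]\label{lem:rules}
Assume \textup{(A1)--(A2)} and $\kappa_0\le1/(20B)$. The mean rule is admissible with $\zeta=O(\kappa_0^3+n^{-2})$ and $\varepsilon=O(n^{-2})$. Under \textup{(A3)}, the shift rule is admissible with $\zeta,\varepsilon=O(n^{-2})$.
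\end{lemma}

\subsection{The estimator}

A chain may never approach equilibrium, so we combine many short chains with a few long ones. Fix $J\ge1$, and let $t_j=2^j-1$ and $M=\lceil\log_2n\rceil$. Geometric variables take values in $\{0,1,\dots\}$. For each level $j=0,\dots,J-1$, run $N_j=\lceil n/(32J2^j)\rceil$ independent chains as follows.
\begin{enumerate}
\item Let $x_i=(2i-1)\pi/(2M)$. Draw $i\in\{1,\dots,2M\}$ with probability $\{2M\sin(x_i/2)\}^{-2}$. Set $\kappa=(\kappa_0/2)\sin x_i$ and $D=(-1)^{i+1}2M/\kappa_0$.
\item \emph{Guided phase.} Draw the first profile from $m$. Issue a geometric number of invitations with mean $t_{j+1}$, using the rule with parameter $\kappa$.
\item \emph{Free phase.} Continue with parameter 0 for a geometric number $N$ of invitations with mean $t_j$. If $X_0,\dots,X_N$ are the current profiles in this phase, record $W=2^{-j}\sum_{l=0}^Nf(X_l)$.
\end{enumerate}
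The estimator is
\begin{equation}\label{eq:est}
\hat\Psi=\sum_{j=0}^{J-1}\frac{2^j}{t_{j+1}}\cdot\frac1{N_j}\sum_{\text{chains at level }j}DW,
\end{equation}
clipped to $[-2,2]$. We draw all lengths in advance and report 0 if their sum exceeds $n$. When the frame and the target have the same margins, $f=\pm2$. Then $W$ simply compares how often the current profile is a wife's and how often it is a husband's.

\begin{proposition}[Error of the chain estimator]\label{prop:chain}
Assume \textup{(A1)}, $|\theta|\le1$, and a $(\kappa_0,\zeta,\varepsilon)$-admissible rule. Suppose that $n$ exceeds an absolute constant, $t_J\le n/\log^2n$, and $\zeta\sqrt{t_J}\log n\le1/2$. Then
\[
E|\hat\Psi-\Psi|\le C\sqrt R\left\{\frac{\log^2n}{\kappa_0\sqrt n}+\frac1{\sqrt{t_J}}+\varepsilon\right\}.
\]
\end{proposition}

\subsection{Fewer looks}

With only $K$ looks, we advance each chain in blocks of $\ell$ invitations. From the current profile we run several blind continuations. At the next look we keep one of them by rejection sampling. This reproduces the guided chain when $\kappa_0$ is somewhat smaller than $\ell^{-1/2}$, and it allows chains of length $K\ell$. Up to logarithms, the first two terms in Proposition~\ref{prop:chain} become $\sqrt{\ell/n}$ and $(K\ell)^{-1/2}$. They balance at $\ell=\sqrt{n/K}$.

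\section{Worked Example: Four Hidden Couple Types}\label{sec:example}

Let the frame be the target. Suppose that its many profiles fall into three unobserved classes of wives and two unobserved classes of husbands, paired as follows.
\[
\begin{array}{l|cccc}
(\alpha,\beta) & (-1,\frac12) & (0,\frac12) & (0,-\frac12) & (1,-\frac12)\\[2pt]\hline
\text{share of couples} & 2/8 & 3/8 & 1/8 & 2/8\\
\text{enrollment probability} & 1/2 & 1/3 & 1 & 1/2\\
\text{effect} & -1/2 & 1/2 & -1/2 & 1/2
\end{array}
\]
Here $\Psi=1/8$. All four types have $c=1/8$, so the effect in a trial recruited at random is zero. Reversing the signs of $\alpha$ and $\beta$ gives $\Psi=-1/8$. With enough profiles, a fixed plan cannot tell the two cases apart.

A guided chain can. Under the shift rule without clipping, the long-run odds that the index is a wife are
\[
\frac{\sum_ap_w(a)e^{\kappa\alpha_a}}{\sum_bp_h(b)e^{-\kappa\beta_b}}
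=\frac{4(1+\cosh\kappa)}{5e^{-\kappa/2}+3e^{\kappa/2}}=1+\frac\kappa8+O(\kappa^2).
\]
The slope is the target effect. The chain finds it without learning the class of any profile.

\section{Discussion}

Balance says when an additive effect is identified. Theorem~\ref{thm:main} says what it costs to estimate that effect when couples can be reached through only one partner. Under its assumptions, adaptive recruitment removes the dependence on the number of profiles. The remaining cost is shared between invitations and looks, and the worst-case error depends on their product up to logarithms.

The assumptions matter in practice. Independent invitations require a frame with many persons in each profile. Enrollment must not depend on which partner is approached, and we treat the margins as exact. Each look requires waiting for outcomes, so the largest gains are available only for outcomes that are measured quickly. Our constants and logarithmic factors are not optimized, and we make no claim about performance at ordinary trial sizes. The lower bounds use many profiles relative to $n$. They do not apply to a small table in which every type is well sampled.

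One range remains open. Without (A3), as with binary outcomes, part (ii) gives error $O(\sqrt R\,n^{-3/8}\log^4n)$ once $K\ge\sqrt n$. We do not know whether further looks improve that exponent.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Andoni, A., Krauthgamer, R., and Pogrow, Y. (2019). On solving linear systems in sublinear time. \emph{Innovations in Theoretical Computer Science}. arXiv:1809.02995.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.

Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. \emph{Journal of Chemical Physics} 110, 9812--9820.

Chen, Y., Xi, X., and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

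Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.

Goel, S. and Salganik, M. J. (2009). Respondent-driven sampling as Markov chain Monte Carlo. \emph{Statistics in Medicine} 28, 2202--2229.

Hahn, J., Hirano, K., and Karlan, D. (2011). Adaptive experimental design using the propensity score. \emph{Journal of Business and Economic Statistics} 29, 96--108.

Hait, S. (2026). Generalizing couple-randomized trials under limited overlap and missing partner linkage. arXiv:2611.32888.

Heckathorn, D. D. (1997). Respondent-driven sampling: A new approach to the study of hidden populations. \emph{Social Problems} 44, 174--199.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87, 1543--1560.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Communications in Mathematical Physics} 104, 1--19.

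Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. \emph{Annals of Statistics} 44, 660--681.

Riesz, M. (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome. \emph{Jahresbericht der Deutschen Mathematiker-Vereinigung} 23, 354--368.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

Stoltz, G. (2022). Error estimates and variance reduction for nonequilibrium stochastic dynamics. arXiv:2211.10717.

Swaminathan, A., Krishnamurthy, A., Agarwal, A., Dud\'ik, M., Langford, J., Jose, D., and Zitouni, I. (2017). Off-policy evaluation for slate recommendation. \emph{Advances in Neural Information Processing Systems} 30.

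Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tao, S. (2026). The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252.

Zelen, M. (1969). Play the winner rule and the controlled clinical trial. \emph{Journal of the American Statistical Association} 64, 131--146.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\par\endgroup

\appendix
\section{Proofs of the Upper Bounds}

\paragraph{Lemma~\ref{lem:rules}.} Since $|\kappa\tilde Y|\le1/20$, both rules give valid probabilities and $|g^w_\kappa-1|\le1/10$. Fix a couple type. By the tail bound, $\tilde\tau=E(\tilde Y\mid A=1)-E(\tilde Y\mid A=0)$ equals $\tau+O(n^{-2})$. Both rules have $\dot r=\tilde\tau-\tau$. For the mean rule,
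\[
r_\kappa=e^{-\kappa\tau}\,\frac{1+\kappa\tilde\tau/2}{1-\kappa\tilde\tau/2}=1+O(\kappa_0^3+n^{-2}).
\]
For the shift rule, $g^w_\kappa=E(e^{\kappa\tilde Y}\mid A=0)$ and $g^h_\kappa=E(e^{\kappa\tilde Y}\mid A=1)$. On the disc, $|e^{\kappa Y}-e^{\kappa\tilde Y}|\le2e^{|Y|-B/2}$. So removing the clipping changes each by at most $40n^{-2}$, and (A3) then makes their ratio exactly $e^{\kappa\tau}$. \qed

\paragraph{Operators.} Put $c_0=c/8$. We use the bilinear pairings $\ip{u}{\phi}=\sum_vm\,u\phi$ on profiles and $(y,y')=\sum_{a,b}c_0\,yy'$ on types with $c>0$. Both $L^2$ norms are written $\|\cdot\|$, and $\|\cdot\|_q$ is the norm of $L^q(m)$. The sum of $c_0$ over the types that contain $v$ is at most $m(v)/4$. Let $\nabla\phi(a,b)=\phi(a)-\phi(b)$, with adjoint $\nabla^*$. The transition matrix of a chain has
\[
P_\kappa(a,b)=c_0g^w_\kappa/m(a),\qquad P_\kappa(b,a)=c_0g^h_\kappa/m(b),
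\]
and the remaining mass is on the diagonal. Hence $I-P_0=\nabla^*\nabla$, with spectrum in $[0,1/2]$. Define
\[
S_t=(I+t\nabla^*\nabla)^{-1},\qquad T_t=(I+t\nabla\nabla^*)^{-1},
\]
so that $\nabla S_t=T_t\nabla$. If $\gamma$ attains $R$, then $w=\gamma/c_0$ satisfies $f=\nabla^*w$, $\|w\|^2=8R$, and $\Psi=(w,\nabla\theta)$. For $0\le y\le1$ we have $y/(1+ty)\le1/(1+t)$ and $y/(1+ty)^2\le1/(4t)$. The spectral theorem therefore gives
\begin{equation}\label{eq:spec}
\|S_tf\|^2\le\ip{f}{S_tf}\le\frac{8R}{1+t},\qquad \|T_t\nabla\theta\|\le\frac1{2\sqrt t}.
\end{equation}

Start a chain from $m$ and run it for a geometric time with mean $t$. Its final law is the row vector $m\{I+t(I-P_\kappa)\}^{-1}$. Write its density with respect to $m$ as $\mu_\kappa=e^{\kappa\theta}u_\kappa$. Let $\omega=g^w_\kappa e^{\kappa\theta(a)}$ and $\nabla_ru=u(a)-r_\kappa u(b)$. For any $u$ and $\phi$, direct substitution gives
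\[
Q(u,\phi):=\ip{e^{\kappa\theta}u}{\phi+t(I-P_\kappa)\phi}=\ip{e^{\kappa\theta}u}{\phi}+t\,(\omega\nabla_ru,\nabla\phi).
\]
Thus $u_\kappa$ solves
\begin{equation}\label{eq:weak}
Q(u_\kappa,\phi)=\ip{1}{\phi}\quad\text{for all }\phi .
\end{equation}

\begin{lemma}[The guided density]\label{lem:density}
Let the rule be admissible, $|\theta|\le1$, and $t\zeta^2\le1/4$. For complex $|\kappa|\le\kappa_0$ and every $u$,
\begin{equation}\label{eq:coercive}
\operatorname{Re}Q(u,\bar u)\ge\tfrac12\big(\|u\|^2+t\|\nabla u\|^2\big).
\end{equation}
Equation \eqref{eq:weak} has a unique solution, analytic on this disc, with $\|u_\kappa\|\le2$ and $\|\nabla u_\kappa\|\le t^{-1/2}$. The derivative of $\mu_\kappa$ at zero is
\begin{equation}\label{eq:deriv}
\dot\mu=tS_t\nabla^*(\nabla\theta+\dot r).
\end{equation}
If $\kappa$ is real, $q\ge2$, $q\zeta\le1/2$, and $tq\zeta^2\le1/4$, then also $\|\mu_\kappa\|_q\le3$.
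\end{lemma}

\begin{proof}
Both $e^{\kappa\theta}$ and $\omega$ lie within $1/4$ of 1. Write $\nabla_ru=\nabla u+(1-r_\kappa)u(b)$. The second part contributes to $(\omega\nabla_ru,\nabla\bar u)$ at most $\frac58\zeta\|u\|\|\nabla u\|\le\frac14\|\nabla u\|^2+\zeta^2\|u\|^2$ in modulus. This proves \eqref{eq:coercive}. So the finite linear system \eqref{eq:weak} is invertible, and its solution is analytic. Taking $\phi=\bar u_\kappa$ gives $\|u_\kappa\|^2+t\|\nabla u_\kappa\|^2\le2\|u_\kappa\|$, which implies both norm bounds.

At $\kappa=0$ we have $u=\omega=r=1$. Differentiating \eqref{eq:weak} there gives $\ip{\theta+\dot u}{\phi}+t(\nabla\dot u-\dot r,\nabla\phi)=0$. Since $\dot\mu=\theta+\dot u$, this is \eqref{eq:deriv}.

For real $\kappa$ we have $u=u_\kappa\ge0$, and we take $\phi=u^{q-1}$. For $x,y\ge0$, the product $(x-ry)(x^{q-1}-y^{q-1})$ is negative only if $x$ lies between $y$ and $ry$. It is therefore at least $-|r-1||r^{q-1}-1|y^q\ge-2q\zeta^2y^q$. Hence
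\[
\big(\tfrac34-\tfrac58tq\zeta^2\big)\|u\|_q^q\le\ip{1}{u^{q-1}}\le\|u\|_q^{q-1}.
\]
So $\|u\|_q\le2$ and $\|\mu_\kappa\|_q\le2e^{1/10}\le3$.
\end{proof}

\paragraph{Proposition~\ref{prop:chain}.} \emph{Budget.} The expected total length is at most $3n/32+3t_J\le n/4$. A geometric variable $N$ with mean at most $t$, where $t\ge1$, satisfies $Ee^{N/(4t)}\le e^{EN/(2t)}$. Hence, for independent such variables,
\begin{equation}\label{eq:budget}
\textstyle\sum EN\le n/4\quad\text{implies}\quad P(\sum N>n)\le e^{-n/(8t)}.
\end{equation}
With $t=t_J$ this probability is at most $1/n$ for large $n$. Since $|\Psi|\le2$, it suffices to study \eqref{eq:est} without the budget limit and without clipping.

\emph{Mean.} Fix a level $j$ and let $y=t_j/(1+t_j)$. A free phase started at $v$ has $E_vW=(1-y)\sum_ly^lP_0^lf(v)=S_{t_j}f(v)$. So $E(W\mid\kappa)$ equals
\[
G_j(\kappa)=\ip{\mu_\kappa}{S_{t_j}f},
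\]
where $\mu_\kappa$ is computed with $t=t_{j+1}$. By Lemma~\ref{lem:density} and \eqref{eq:spec}, $G_j$ is analytic on $|\kappa|\le\kappa_0$ and bounded there by $C\sqrt{R/2^j}$. We have $T_{t_j}-T_{t_{j+1}}=2^j\nabla\nabla^*T_{t_j}T_{t_{j+1}}$. With \eqref{eq:deriv} and $f=\nabla^*w$, this gives
\[
\frac{2^j}{t_{j+1}}G_j'(0)=\big(w,(T_{t_j}-T_{t_{j+1}})(\nabla\theta+\dot r)\big).
\]
The sum over $j$ telescopes to $(w,(I-T_{t_J})(\nabla\theta+\dot r))$. By \eqref{eq:spec}, it differs from $\Psi$ by at most $C\sqrt R\,(t_J^{-1/2}+\varepsilon)$.

The interpolation formula of Riesz (1914) states that every trigonometric polynomial $F$ of degree at most $M$ satisfies
\[
F'(0)=\frac1{4M}\sum_{i=1}^{2M}\frac{(-1)^{i+1}F(x_i)}{\sin^2(x_i/2)}.
\]
The choice $F(x)=\sin Mx$ shows that the probabilities in step 1 sum to one. The choice $F(x)=G((\kappa_0/2)\sin x)$ shows that $E\{DG(\kappa)\}=G'(0)$ for every polynomial $G$ of degree at most $M$. By Cauchy's estimates, $G_j$ is within $2^{-M}\sup|G_j|$ of its Taylor polynomial of degree $M$ on $|\kappa|\le\kappa_0/2$. So replacing $G_j'(0)$ by $E(DW)$ adds a total bias of at most $CM\sqrt R/(\kappa_0n)$.

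\emph{Fluctuation.} If the free phase started from $m$, stationarity and \eqref{eq:spec} would give
\[
E_mW^2=(1-y)^2\sum_{l,l'\ge0}y^{\max(l,l')}\ip{f}{P_0^{|l-l'|}f}\le2\ip{f}{S_{t_j}f}\le16R/2^j.
\]
Its actual starting density is $\mu_\kappa$. Take $q=\log n$ and $\sigma=2-2/q$. The conditions of Lemma~\ref{lem:density} hold, so the H\"older and Jensen inequalities give
\[
E(|W|^\sigma\mid\kappa)\le\|\mu_\kappa\|_q\,(E_mW^2)^{\sigma/2}\le3\,(16R/2^j)^{\sigma/2}.
\]
Let $Z_i$ be the centered contributions of the chains to \eqref{eq:est}. They are independent, and there are at most $n$ of them. For independent centered variables and $1\le\sigma\le2$, von Bahr and Esseen (1965) proved $E|\sum Z_i|^\sigma\le2\sum E|Z_i|^\sigma$. Since $n^{1-\sigma/2}=e$, H\"older's inequality yields
\[
\Big(E\Big|\sum_iZ_i\Big|\Big)^2\le C\sum_i(E|Z_i|^\sigma)^{2/\sigma}
\le C\sum_j\frac{M^2R}{\kappa_0^2\,2^jN_j}\le\frac{CM^2J^2R}{\kappa_0^2\,n}.
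\]
Both $M$ and $J$ are $O(\log n)$, which completes the proof. \qed

\paragraph{Theorem~\ref{thm:main}, parts (i) and (ii).} We may assume that $n$ is large, because the estimate 0 handles bounded $n$. Set
\[
n'=\Big\lfloor\frac{n}{\lceil6\log n\rceil}\Big\rfloor,\qquad \ell=\lceil\sqrt{n/K}\,\rceil,\qquad \kappa_0=\frac1{20B\sqrt{\ell\log n}} .
\]
Take the largest $J$ with $t_J\le\sqrt{nK}/\log^4n$. Use the shift rule for (i) and the mean rule for (ii), with $B=4\log n$. We first check that Proposition~\ref{prop:chain} applies with budget $n'$. Clearly $t_J\le n'/\log^2n'$. The condition on $\zeta$ is immediate for the shift rule. For the mean rule it follows from
\[
\kappa_0^3\sqrt{t_J}\log n\le\frac{\ell^{-3/2}(nK)^{1/4}}{\log n}\le\frac{K}{\sqrt n\log n}\le\frac1{\log n}.
\]
The proposition bounds the error of the sequential design by
\[
C\sqrt R\,\big\{\sqrt{\ell/n}\,\log^4n+(nK)^{-1/4}\log^2n\big\}\le C\sqrt R\,(nK)^{-1/4}\log^4n .
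\]

It remains to reproduce that design with $K$ looks. Since $K\ell\ge t_J\log^4n$, all chains have length at most $K\ell$ with probability $1-O(1/n)$. Report 0 if they do not. Cut each chain into at most $K$ blocks of at most $\ell$ invitations. Before each look, run $\lceil6\log n\rceil$ independent copies of the next block of every unfinished chain, all with parameter 0. This uses at most $n$ invitations in total and needs no new outcomes.

At the look, compute for each copy the likelihood ratio $\Lambda=\prod_i\Lambda_i$. Here $\Lambda_i$ is the probability of the $i$th passing decision under the intended parameter, divided by its probability under parameter 0. Accept the copy with probability $\min(\Lambda,2)/2$. Continue the chain from the first accepted copy, and report 0 if there is none.

Each $\Lambda_i$ has conditional mean 1, and $|\Lambda_i-1|\le2\kappa_0B=(100\ell\log n)^{-1/2}$. Take $q=10\log n$. The inequality $\Lambda_i^q\le e^{q(\Lambda_i-1)}$ and Hoeffding's lemma give $E\Lambda^q\le\sqrt n$. Hence $E(\Lambda-2)_+\le2^{1-q}\sqrt n\le n^{-6}$. The intended law of a block and the law of an accepted copy both dominate the measure with density $\min(\Lambda,2)$ relative to the blind law. So their total variation distance is at most $n^{-6}$. Each copy is accepted with probability at least $0.4$, so all copies of a block fail with probability at most $n^{-3}$. There are at most $n$ blocks. The two designs can thus be coupled to give the same estimate with probability $1-O(1/n)$. Both estimates lie in $[-2,2]$, and \eqref{eq:upper} follows. \qed

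\paragraph{Theorem~\ref{thm:bounds}.} Let $\kappa_0=1/(20B)$ and $\delta_n=n^{-1/2}\log^3n$. Suppose that earlier data give $\hat\eta$ in the unit ball with $|\hat\eta-\eta|\le\delta$, where $\delta_n\le\delta\le1$. Apply the shift rule to the adjusted outcome $Y-A\hat\eta^\top h$. The proof of Lemma~\ref{lem:rules} gives
\[
r_\kappa=e^{\kappa(\eta-\hat\eta)^\top h}+O(n^{-2}),\qquad \dot r=(\eta-\hat\eta)^\top h+O(n^{-2}).
\]
So the rule is $(\kappa_0,2\kappa_0\delta,2\delta)$-admissible for large $n$. We show how to reduce $\delta$ by a fixed factor.

Let $t=(M_0/\delta)^2$, where $M_0\ge1$ depends only on $\lambda$ and is chosen below. For large $n$ we have $t\zeta^2\le1/4$. Run a guided chain from $m$ for a geometric time with mean $t$. Add $h(a,b)$ for every pass from $b$ to $a$, subtract it for every pass from $a$ to $b$, and call the total $H$.

\emph{Mean of $H$.} The expected numbers of these two kinds of passes are $tc_0\omega r_\kappa u_\kappa(b)$ and $tc_0\omega u_\kappa(a)$. Hence
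\[
\Phi(\kappa):=EH/t=-(\omega\nabla_ru_\kappa,h).
\]
By Lemma~\ref{lem:density}, $\|\nabla_ru_\kappa\|\le2t^{-1/2}$. So $\Phi$ is analytic and $O(t^{-1/2})$ on the disc, and $\Phi(0)=0$. By \eqref{eq:deriv} and \eqref{eq:spec},
\[
\Phi'(0)=(\dot r-\nabla\dot u,h)=\big(T_t(\nabla\theta+\dot r),h\big)=\Sigma_t(\eta-\hat\eta)+O(t^{-1/2}),
\]
where $\Sigma_t$ has entries $(h_i,T_th_j)$. The operator $T_t$ lies between $I$ and the projection onto the orthogonal complement of the range of $\nabla$. So \eqref{eq:info} gives $(\lambda/8)I\preceq\Sigma_t\preceq I$. Now fix $\kappa=\kappa_0^2$. Cauchy's estimates show that $\Phi(\kappa)/\kappa=\Phi'(0)+O(t^{-1/2})$.

\emph{Second moment of $H$.} Consider one coordinate of $h$. Let $\psi(v)=E_vH$, and let $\chi(v)$ be the expected increment of $H$ in one invitation from $v$. Then $\psi+t(I-P_\kappa)\psi=t\chi$. Pairing this with $e^{\kappa\theta}\psi$ gives
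\[
Q(\psi,\psi)=-t(\omega\nabla_r\psi,h)\le C\sqrt t\,\big(\|\psi\|^2+t\|\nabla\psi\|^2\big)^{1/2}.
\]
By \eqref{eq:coercive}, $\|\psi\|\le C\sqrt t$ and $\|\nabla\psi\|\le C$. The geometric time is memoryless, so the expected sum of the increments after a pass to $v$ is $\psi(v)$. Expanding the square, with $u=u_\kappa$,
\begin{align*}
EH^2&\le t+2t\,\big(\omega h,\ r_\kappa u(b)\psi(a)-u(a)\psi(b)\big)\\
&=t+2t\,\big(\omega h,\ u(a)\nabla\psi-\psi(a)\nabla_ru\big)\le Ct .
\end{align*}

\emph{Iteration.} Each coordinate of $H/t$ has variance $O(1/t)$. A coordinatewise median of means from $O_k(\kappa^{-2}\log n)=O_k(\log^5n)$ chains therefore gives $\hat\Phi$ with $|\hat\Phi-\Phi(\kappa)|\le\kappa t^{-1/2}$, except with probability $n^{-2}$. Replace $\hat\eta$ by the projection of $\hat\eta+\hat\Phi/\kappa$ onto the unit ball. The new error is at most $(1-\lambda/8)\delta+C\delta/M_0$. Choose $M_0$ to make this at most $(1-\lambda/16)\delta$.

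Start with $\hat\eta=0$ and $\delta=1$, and repeat with fresh chains until $\delta\le\delta_n$. There are $O_\lambda(\log n)$ stages, and each has $t\le M_0^2n/\log^6n$. Their expected costs form a geometric series with sum $O_{k,\lambda}(n/\log n)$. Stop if the cost would exceed $n/2$. By \eqref{eq:budget}, for $n\ge n_0(k,\lambda)$ the procedure finishes with $|\hat\eta-\eta|\le\delta_n$, except with probability $1/n$.

Finally, apply Proposition~\ref{prop:chain} to the adjusted rule, with $\lfloor n/2\rfloor$ new invitations and the largest $t_J\le n/\log^6n$. Here $\zeta\sqrt{t_J}\log n\le2\kappa_0\log n=1/40$. So $E|\hat\Psi-\Psi|\le C\sqrt R\,\delta_n$. The minimum and the maximum in \eqref{eq:sharp} are 1-Lipschitz in $\eta$. Substituting $\hat\Psi$ and $\hat\eta$ proves the theorem. \qed

\section{Proofs of the Lower Bounds}

A \emph{hidden-state model} has a law $\pi$ for the states $(z,z')$ of a wife and her husband, an enrollment probability $s(z,z')\ge1/3$, and terms $\alpha(z),\beta(z')$ in $[-1,1]$. Outcomes are $N(A(\alpha+\beta),1)$, and $\Psi=E_\pi(\alpha+\beta)$. In its \emph{anonymous experiment}, each profile has a fixed unseen state. A design may invite a profile it has already met, or a new profile of either sex whose state is drawn from the margin of $\pi$. An enrolled spouse always has a new profile.

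\begin{lemma}[Hiding the states]\label{lem:hide}
Consider two hidden-state models with the same $\pi$ and $s$. Suppose either that the states are finite and the margins rational, or that the states lie on a circle, $\pi$ has a positive continuous density, and $s,\alpha,\beta$ are continuous. Fix $n$ and $\delta>0$. Then there are two priors on regular instances, with common profile sets and the same two values of $\Psi$, under which every $(n,K)$ design can be simulated by an $(n,K)$ design in the anonymous experiment with total variation error at most $\delta$.
\end{lemma}

\begin{proof}
First let the states be finite. Take $d$ profiles of each sex. Partition them uniformly at random into state classes with sizes proportional to the margins of $\pi$. Spread the mass of each pair of states evenly over its pairs of profiles. This gives a regular instance with the same $\Psi$.

At most $2n$ profiles are met. Given the history and their states, the rest of the partition is uniform. So the state of a new index has a law within $O(n/d)$ of the margin. A spouse has a previously met profile with probability $O_\pi(n/d)$. Otherwise, by symmetry, the spouse's label is uniform among the unused labels, independently of the state and outcome. The anonymous design can generate such labels itself. The total error is $O_\pi(n^2/d)$.

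For the circle, split each sex's state space into many arcs of equal marginal mass. Aggregate $\pi$ and $\pi s$ over pairs of arcs, and average $\alpha$ and $\beta$ within arcs under the margins. This gives a finite model with the same $\Psi$ and with $s\ge1/3$. Couple the two anonymous experiments so that each finite state is the arc containing the continuous state. By uniform continuity, the probability that the coupling fails at a given invitation tends to zero as the arcs shrink, uniformly over histories. Now apply the finite case.
\end{proof}

\paragraph{Proposition~\ref{prop:fixed}.} Apply Lemma~\ref{lem:hide} to the model of Section~\ref{sec:example} and its sign reversal. As $d\to\infty$, the probability that an enrolled spouse has one of the planned index profiles tends to zero. In the limit, the data for distinct indices are independent, and each index has a state drawn from its margin. For a husband in either class, and for a wife with $\alpha=0$, the effect in each enrolled couple is $\pm1/2$ with equal probability. Sign reversal leaves these laws unchanged. The two other classes of wives each have mass $1/4$ and enrollment probability $1/2$, and sign reversal exchanges them. So the limiting data have the same law under $\Psi=1/8$ and $\Psi=-1/8$. The limiting Bayes risk is $1/8$. \qed

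\paragraph{Theorem~\ref{thm:main}, part (iii).} \emph{The two models.} Let $L\ge2$ be an integer, and let the states lie on $\mathbb R/2\pi L\mathbb Z$. Let $\pi_0$ be the law under which $z$ is uniform and $z'=z-\xi$ with $\xi\sim N(0,1)$. Define
\[
\frac{d\pi}{d\pi_0}=1+\tfrac12\sin(z-z')\cos(z/L),\qquad s=\tfrac12\Big(\frac{d\pi}{d\pi_0}\Big)^{-1}\in[\tfrac13,1].
\]
The wife margin is uniform. The husband margin has density $1-\frac\rho2\sin(z'/L)$ relative to the uniform law, where
\[
\rho=E\{\sin\xi\,\sin(\xi/L)\}=e^{-(1+L^{-2})/2}\sinh(1/L)\in[1/(2L),\,1/L].
\]
Since $\pi s=\pi_0/2$, an enrolled spouse's state is the index's state plus a standard normal step. An invitation to a wife succeeds with probability $1/2$. An invitation to a husband in state $z$ succeeds with probability $\{2-\rho\sin(z/L)\}^{-1}$. These probabilities lie in $[2/5,2/3]$ and are $L^{-2}$-Lipschitz in the state.

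Under $H_0$, let $\alpha=\beta=0$. Under $H_1$, let $\alpha(z)=\sin(z/L)$ and $\beta(z')=-\sin(z'/L)$. Then $\Psi=0$ under $H_0$, and $\Psi=\rho/4\ge1/(8L)$ under $H_1$. We work in the anonymous experiment. Under $H_1$, an enrolled couple with index state $z$ and step $\xi$ has
\[
Y=x(\xi)+\nu,\qquad x(\xi)=\pm A\{\sin((z+\xi)/L)-\sin(z/L)\},
\]
where $\nu\sim N(0,1)$ is independent of $\xi$ and the sign depends on the sex of the index. Note that $x(0)=0$, $|x'|\le1/L$, and $|x''|\le1/L^2$.

\emph{Shadow states.} We construct a shadow of each state that behaves almost as the true state does under $H_0$. Give each profile an offset $\Delta$ and the shadow state $z-\Delta$. Under $H_0$ all offsets are zero. Under $H_1$, a profile first met as an index has offset zero. A spouse reached from an index with offset $\Delta$ has offset
\begin{equation}\label{eq:offset}
(1-L^{-2})\Delta+x'(0)\,\nu .
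\end{equation}
The step between their shadows is $\tilde\xi=\xi-x'(0)\nu+\Delta/L^2$. Add to the data the states of the profiles first met as indices and all shadow steps. This can only increase the Kullback--Leibler divergence. Under $H_0$, the enrollment probability is a function of the index's shadow, and $(\tilde\xi,Y)$ is standard bivariate normal.

\emph{One invitation.} Under $H_1$, condition on the entire past, including the hidden variables. The enrollment probability differs from its value at the shadow by at most $|\Delta|/L^2$. This contributes at most $C\Delta^2/L^4$ to the divergence.

Given enrollment and $A$, the map $(\xi,\nu)\mapsto(\tilde\xi,Y)$ has Jacobian $1+x'(0)x'(\xi)\ge3/4$. It is a bijection, because this is also the derivative of $\tilde\xi$ in $\xi$ at fixed $Y$. By a change of variables, the divergence of $(\tilde\xi,Y)$ from the standard normal law is
\begin{align*}
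&\tfrac12E(\tilde\xi^2+Y^2-\xi^2-\nu^2)-E\log\{1+x'(0)x'(\xi)\}\\
&\qquad\le\frac{\Delta^2}{2L^4}+\tfrac12x'(0)^2+\tfrac12Ex(\xi)^2-x'(0)Ex'(\xi)+\frac1{L^4}\\
&\qquad=\frac{\Delta^2}{2L^4}+\tfrac12E\{x(\xi)-x'(0)\xi\}^2+\frac1{L^4}\le\frac{\Delta^2+3}{2L^4}.
\end{align*}
Here we used $-\log(1+y)\le-y+y^2$ for $|y|\le1/4$, the Gaussian identity $Ex'(\xi)=E\xi x(\xi)$, and $|x(\xi)-x'(0)\xi|\le\xi^2/(2L^2)$. The design's choices have the same conditional law under both hypotheses. The chain rule and convexity of the divergence therefore give
\begin{equation}\label{eq:kl}
\mathrm{KL}(H_1\,\|\,H_0)\le\frac{Cn}{L^4}\big(1+E_{H_1}\max\Delta^2\big),
\end{equation}
where the maximum is over all profiles met.

\emph{The looks limit the offsets.} The profiles form a forest, with an edge from each index to each enrolled spouse. By \eqref{eq:offset}, the offset of a profile is a sum $\sum_ly_l\nu_l$ along its ancestral path. Counting edges backward from $l=0$, we have $|y_l|\le L^{-1}(1-L^{-2})^l$, and so $\sum_ly_l^2\le1$. Call the invitations between successive looks a batch. The path splits into at most $K$ consecutive segments, each created in one batch.

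For the spouse enrolled at invitation $i$, take the last segment of its path. Let $Z_i$ be the sum of $y_l\nu_l$ over that segment, divided by the square root of the sum of $y_l^2$ over it. Set $Z_i=0$ if no couple enrolled or the divisor is zero. The invitations in a batch are chosen without seeing that batch's outcomes. So the length of the batch, its edges, its true states, and its treatments do not depend on its noises $\nu$. Given these and all earlier batches, those noises are independent standard normals, and the coefficients $y_l$ are fixed. Thus each $Z_i$ is conditionally standard normal or zero, and $Ee^{Z_i^2/4}\le\sqrt2$. Jensen's inequality gives $E\max_iZ_i^2\le4\log(\sqrt2\,n)$.

Every segment of an ancestral path is the last segment for the profile at which it ends, with all coefficients multiplied by a common positive factor. By the Cauchy--Schwarz inequality, every offset satisfies
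\[
|\Delta|\le\max_i|Z_i|\sum_{\text{segments}}\Big(\sum_{l\in\text{segment}}y_l^2\Big)^{1/2}\le\sqrt K\,\max_i|Z_i| .
\]
So \eqref{eq:kl} is at most $CnK\log n/L^4$.

Take $L=\lceil C_1(nK\log n)^{1/4}\rceil$, with $C_1$ large enough that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. By Lemma~\ref{lem:hide} with $\delta=1/8$, it is at most $3/4$ between the data laws under two priors on regular instances, for every $(n,K)$ design. The two values of $\Psi$ differ by at least $1/(8L)$. The average of the two risks is therefore at least $\frac12\cdot\frac1{8L}\cdot\frac14$, which proves \eqref{eq:lower}. \qed

\end{document}
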